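# The Locality of Correlated Equilibria in Graphical Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a graphical game every payoff depends on only a few neighbors. We determine how far information must travel for the players to reach an approximate correlated equilibrium. Our first main result settles this on every graph of bounded degree. Up to constant factors in accuracy and radius, the best accuracy attainable in $r$ rounds of communication equals a purely geometric parameter of the graph. In particular, correlated equilibria can be found locally if and only if the graph has Yu's Property A. Our second main result shows that the worst case over $n$-player games is $\Theta(\epsilon^{-1}\log n)$ rounds for accuracy $\epsilon$, and that zero-sum games of polynomial size attain it. Our third main result concerns two-action games. With a public random signal, $O(1/\epsilon)$ rounds suffice. Without one, any improvement on uniformly random play takes $\Omega(\log n)$ rounds, and finding an equilibrium whose correlations have shorter range is PPAD-hard.

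**Categories and Subject Descriptors**

F.2.0 [**Analysis of Algorithms and Problem Complexity**]: General

**General Terms**

Algorithms, Theory, Economics

**Keywords**

Correlated Equilibria, Graphical Games, Local Algorithms, Property A

## 1. INTRODUCTION

Graphical games [Kearns et al.(2001)] describe large populations in which each player interacts with a few others. Much of their appeal lies in the hope that local interaction leads to local equilibria, computed by local means. For correlated equilibria [Aumann(1974)], this hope was given a precise form by [Kakade et al.(2003)]. They represented correlated equilibria, up to payoffs, by Markov networks on the graph of the game. On trees they computed these networks from a linear program over neighborhood marginals.

A Markov network is local only in its conditional independences. Its potentials may depend on distant payoffs, and its samples may be strongly correlated across the whole graph. Later work did not address this issue. The polynomial time algorithms for general graphs [Papadimitriou and Roughgarden(2008)] [Jiang and Leyton-Brown(2015)] read the entire game, and their output is played by drawing one global random variable. Learning rules [Foster and Vohra(1997)] [Hart and Mas-Colell(2000)] are decentralized, but they slow down as the number of actions grows, and their guarantees concern a random period shared by all players. In this paper we ask on which graphs, and at what radius, a correlated equilibrium can be both found and generated locally.

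Our first main result answers this question graph by graph. Let every vertex choose a probability distribution on its ball of radius $r$, and let $\alpha_G(r)$ measure how close the distributions of adjacent vertices can be made. The condition $\alpha_G(r)\to0$ is *Property A*, introduced by [Yu(2000)] in work on the coarse Baum–Connes conjecture. We show that $\alpha_G$ gives the best accuracy of local protocols for correlated equilibrium, up to constant factors in accuracy and radius. The upper bound comes from a simple protocol in which players follow nearby leaders. The main work is the converse, which extracts a system of leaders from *any* local method. It applies even if the method uses public randomness, finds only coarse correlated equilibria, and handles only zero-sum games.

Our second main result gives the worst-case rate $\Theta(\epsilon^{-1}\log n)$. The lower bound for arbitrary graphs uses very large action sets, so here we give a different construction with payoff matrices of polynomial size. It also shows that for coarse equilibria of $m$-action games with $m\le n$, a form of multiplicative weights is optimal among all local methods.

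Our third main result isolates the role of shared randomness. In two-action games a public signal makes equilibrium local on every graph of bounded degree. Without the signal, $o(\log n)$ rounds guarantee nothing better than coin flipping. The same logarithmic scale separates polynomial time from PPAD-hardness for a central planner who wants correlations of short range.

The closest earlier work is that of [Hutchcroft et al.(2026)]. They show that players who treat the two actions of a pure coordination game symmetrically can reach near-optimal welfare by local communication exactly on hyperfinite graphs. They also turn arbitrary strategies into leader strategies, using the influences of independent random inputs. Their obstruction concerns efficiency in one known game, and a public coin removes it. Ours concerns finding any equilibrium, and survives a public coin. [Hirvonen et al.(2021)] apply distributed lower bounds to pure Nash equilibria of particular games. Local algorithms for linear programs are studied by [Kuhn et al.(2016)], whose lower bounds are of order $\sqrt{\log n/\log\log n}$, and by [Floréen et al.(2008)], who exploit bounded growth of the graph. We know of no earlier characterization, or tight round bound, for correlated equilibria in this model.

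## 2. BACKGROUND AND PRELIMINARIES

### 2.1 Graphical Games and Notions of Equilibria

Let $G=(V,E)$ be an undirected graph with $n$ vertices and maximum degree $d$. We write $B_r(i)$ for the set of vertices within distance $r$ of $i$, and $N(i)=B_1(i)$. In a *graphical game* on $G$, player $i$ has a finite ordered set $A_i$ of actions. Its *local matrix* $M_i$ has entries in $[0,1]$ and is indexed by the actions of the players in $N(i)$. Thus $M_i$ also displays the action sets of those players. For a joint action $\vec a$, let $\vec a[i:b]$ be the result of replacing $a_i$ by $b$.

DEFINITION 1. *A distribution $P$ over joint actions is an* $\epsilon$-correlated equilibrium ($\epsilon$-CE) *if for every player $i$ and every map $\phi:A_i\to A_i$,*

$$\mathbf E_{\vec a\sim P}\big[M_i(\vec a[i:\phi(a_i)])-M_i(\vec a)\big]\le\epsilon .$$

*It is an* $\epsilon$-coarse correlated equilibrium ($\epsilon$-CCE) *if this holds for all constant maps $\phi$.*

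We call the left side the *gain* of $\phi$. Every $\epsilon$-CE is an $\epsilon$-CCE, and with two actions every $\epsilon$-CCE is a $2\epsilon$-CE. An $\epsilon$-Nash equilibrium is an $\epsilon$-CCE that is a product distribution.

A game is *pairwise zero-sum* if adjacent players make payments to each other that depend on their two actions, and each $M_i$ is an increasing affine function of the net receipts $R_i$ of player $i$. Then $\sum_iR_i=0$. A central planner can solve such games by linear programming [Cai et al.(2016)]. We borrow from that theory the device of adding up the gains of all players.

### 2.2 Local Rules and Protocols

Imagine a trusted device at each vertex. It reads the local matrix, exchanges messages with adjacent devices, and shows its player only a recommended action. As in the LOCAL model [Linial(1992)], messages and computation are unrestricted. The devices may know $G$ in advance.

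DEFINITION 2. *A* rule *on $G$ assigns a distribution over joint actions to each game on $G$ in some class.*

1. *It has* radius $r$ *if, for every $i$, the marginal distribution of $a_i$ is the same in any two games whose matrices agree on $B_r(i)$.*
2. *It is an* $r$-round protocol *if the vertices hold independent random variables, with laws not depending on the game, and each $a_i$ is a function of the variables and matrices in $B_r(i)$.*
3. *It is an* $r$-round protocol with a public signal *if each $a_i$ may also depend on one further such variable, common to all vertices.*

Protocols of both kinds are rules of radius $r$. The first notion is a weak form of the non-signaling condition [Gavoille et al.(2009)], so lower bounds for it also cover devices that share entanglement. Suppose players learn by observing their neighbors for $r$ periods. Then their final play is an $r$-round protocol, and their time-averaged play is an $r$-round protocol with a public signal.

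Nash equilibria are not local even on a path. Pay the first player for choosing a bit $b$, and pay every other player for matching its predecessor. By induction, each player in a $1/8$-Nash equilibrium chooses $b$ with probability at least $3/4$. Correlation is therefore needed for the positive results below.

## 3. LOCALITY OF CORRELATED EQUILIBRIA: GEOMETRY

In this section $G$ may be countably infinite, provided its degree is bounded. A family of finite graphs is covered by taking their disjoint union. We write $\|\mu-\nu\|$ for total variation distance.

DEFINITION 3. *An* $r$-system *on $G$ is a family of probability distributions $(\nu_i)_{i\in V}$ with $\nu_i$ supported on $B_r(i)$. The* profile *of $G$ is*

$$\alpha_G(r)=\min_{r\text{-systems}}\ \sup_{\{i,j\}\in E}\|\nu_i-\nu_j\| .$$

*The graph has* Property A *if $\alpha_G(r)\to0$ as $r\to\infty$.*

The minimum exists because the $r$-systems form a compact product of simplices. This formulation of Property A is due to [Higson and Roe(2000)].

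### 3.1 From Geometry to Equilibria

The upper bound combines two familiar ideas: solving a problem separately on random clusters [Linial and Saks(1993)] [Kuhn et al.(2016)], and correlated sampling [Kleinberg and Tardos(2002)].

LEMMA 1. *For all $G$ and $r$, there is a $2r$-round protocol that returns a $2d\,\alpha_G(r)$-CE in every game on $G$.*

PROOF. Fix an optimal $r$-system. Each vertex $u$ draws a standard exponential variable $X_u$. Independently, it draws a joint action from an exact CE of the game on $B_r(u)$ in which all outside players are frozen at their first actions. The *leader* of $i$ is the vertex $u$ in the support of $\nu_i$ that minimizes $X_u/\nu_i(u)$. Player $i$ plays its coordinate of its leader's joint action. This uses only data in $B_{2r}(i)$.

Let $i$ and $j$ be adjacent, and put $\delta=\|\nu_i-\nu_j\|$. A vertex $u$ in both supports leads both players with probability

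$$\Big(\sum_v\max\Big\{\frac{\nu_i(v)}{\nu_i(u)},\frac{\nu_j(v)}{\nu_j(u)}\Big\}\Big)^{-1}\ \ge\ \frac{\min\{\nu_i(u),\nu_j(u)\}}{1+\delta}.$$

Summing over $u$, the two leaders agree with probability at least $(1-\delta)/(1+\delta)\ge1-2\delta$.

Now condition on the variables $X_u$. If all of $N(i)$ has one leader, every deviation of $i$ has conditional gain at most $0$. Otherwise the gain is at most $1$, and this case has probability at most $2d\,\alpha_G(r)$. □

On a finite graph the protocol is also computationally efficient. An optimal system is the solution of a linear program, and the leaders can use the algorithm of [Jiang and Leyton-Brown(2015)].

The proof also gives a local counterpart of the representation theorem of [Kakade et al.(2003)]. Take any CE $P$, and let every vertex draw an independent sample of $P$ for its followers. The result is a $2d\,\alpha_G(r)$-CE generated by independent sources of radius $r$. Its neighborhood marginals, and hence its payoffs, are within $2d\,\alpha_G(r)$ of those of $P$.

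### 3.2 From Equilibria to Geometry

For the converse we first replace the worst edge by a weighted average of edges. Duality for Property A is studied in detail by [Bell and Nagórko(2021)]. We need only the following.

LEMMA 2. *If $0\le\beta<\alpha_G(r)$, there are weights $w_{ij}=w_{ji}\ge0$ on finitely many edges, with $\sum_{\{i,j\}\in E}w_{ij}=1$, such that every $r$-system satisfies*

$$\sum_{\{i,j\}\in E}w_{ij}\|\nu_i-\nu_j\|\ge\beta .$$

PROOF. The open sets $\{\nu:\|\nu_i-\nu_j\|>\beta\}$, one for each edge, cover the compact set of $r$-systems. Hence finitely many of them do. For weights on these edges, the displayed sum is linear in $w$ and convex in $\nu$, so the minimax theorem applies. □

The next lemma is the heart of the characterization. We build a game in which each player announces a name from a private list. One name is on every list, and its existence forces nearby players to announce names with similar distributions. However, that name is hidden among many decoys, each of which is listed only within one ball. A local rule must put almost all of its probability on decoys, and the centers of these decoys form the system we want.

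LEMMA 3. *If a rule of radius $r$ returns an $\epsilon$-CCE in every pairwise zero-sum game on $G$, then $\alpha_G(r+2)\le4\epsilon$.*

PROOF. Let $0\le\beta<\alpha_G(r+2)$, and take the weights of Lemma 2 for radius $r+2$. Put $W_i=\sum_jw_{ij}$ and $U=\{i:W_i>0\}$. Then $U$ is finite and $\sum_iW_i=2$. For any family of distributions $(\mu_i)_{i\in U}$, write

$$\bar\mu_i=\sum_j\frac{w_{ij}}{W_i}\,\mu_j,\qquad D(\mu)=\sum_{i\in U}\sum_jw_{ij}\,\|\mu_j-\bar\mu_i\| .$$

*The games.* Fix an integer $K\ge1$, and define sets of labels

$$\Lambda=\{*\}\cup(U\times\{1,\dots,K\}),\qquad \Lambda_i=\{*\}\cup\{(u,k)\in\Lambda:u\in B_{r+1}(i)\}.$$

Each permutation $\pi$ of $\Lambda$ defines a game $\Gamma_\pi$. Players outside $U$ have one action and payoff $1/2$. An action of $i\in U$ consists of a name $x_i\in\pi(\Lambda_i)$ and a set $S_{ij}\subseteq\Lambda$ for each $j$ with $w_{ij}>0$. These sets determine prices

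$$p_{ij}(x)=\mathbf 1[x\in S_{ij}]-\sum_k\frac{w_{ik}}{W_i}\mathbf 1[x\in S_{ik}]\ \in[-1,1],$$

which satisfy

$$\sum_jw_{ij}\,p_{ij}(x)=0\quad\text{for every }x\in\Lambda. \tag{1}$$

Player $j$ pays $w_{ij}p_{ij}(x_j)$ to player $i$. Thus

$$R_i=\sum_jw_{ij}\big(p_{ij}(x_j)-p_{ji}(x_i)\big),\qquad M_i=\frac12+\frac{R_i}{4W_i}\in[0,1].$$

The game is pairwise zero-sum, and it depends on $\pi$ only through the lists $\pi(\Lambda_i)$.

*Equilibrium forces agreement.* Let $\mu_i^\pi$ be the law of $\pi^{-1}(x_i)$ under the distribution that the rule returns for $\Gamma_\pi$. Consider the constant deviation of $i$ to the name $\pi(*)$ and the sets

$$S_{ij}=\pi\big(\{\lambda:\mu_j^\pi(\lambda)>\bar\mu_i^\pi(\lambda)\}\big).$$

With these sets, the expected amount that $i$ collects through its own prices is

$$\sum_jw_{ij}\,(\mu_j^\pi-\bar\mu_i^\pi)\big(\pi^{-1}S_{ij}\big)=\sum_jw_{ij}\,\|\mu_j^\pi-\bar\mu_i^\pi\| .$$

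The amount it pays is $\sum_jw_{ij}p_{ji}(\pi(*))$, at the unchanged prices of its neighbors. By (1), these payments sum to zero over $i$. The net receipts before deviating also sum to zero. Hence the gains of all the deviations, measured in units of $R_i$, add up to $D(\mu^\pi)$. The gain of $i$ in these units is at most $4W_i\epsilon$, so $D(\mu^\pi)\le8\epsilon$.

Let $\mu_i$ be the average of $\mu_i^\pi$ over all $\pi$. Since $D$ is convex,

$$D(\mu)\le8\epsilon. \tag{2}$$

*The common name is rarely used.* Fix $i\in U$ and $k$, and let $\tau$ be the transposition of $*$ and $(i,k)$. Both labels belong to $\Lambda_j$ for every $j\in U\cap B_{r+1}(i)$, so $\pi\tau(\Lambda_j)=\pi(\Lambda_j)$ for those $j$. The matrices of $\Gamma_\pi$ and $\Gamma_{\pi\tau}$ therefore agree on $B_r(i)$, and $x_i$ has the same law in the two games. This gives $\mu_i^{\pi\tau}(*)=\mu_i^\pi((i,k))$. Averaging over $\pi$ yields $\mu_i(*)=\mu_i((i,k))$ for every $k$, and so $\mu_i(*)\le1/K$.

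*Building the system.* Map each label $(u,k)$ to the vertex $u$. This does not increase any total variation distance. Then move the mass that $\mu_i$ places on $*$ to the vertex $i$. We obtain a distribution $\kappa_i$ on $B_{r+1}(i)$. The last step changes each distribution by at most $1/K$, so (2) gives $D(\kappa)\le8\epsilon+4/K$.

Put $\nu_i=(\kappa_i+\bar\kappa_i)/2$ for $i\in U$, and let $\nu_i$ be the point mass at $i$ otherwise. This is an $(r+2)$-system. On each edge of positive weight,

$$\|\nu_i-\nu_j\|\le\tfrac12\|\kappa_i-\bar\kappa_j\|+\tfrac12\|\kappa_j-\bar\kappa_i\| .$$

Taking the weighted sum over edges, we find $\beta\le D(\kappa)/2\le4\epsilon+2/K$. Finally let $K\to\infty$ and $\beta\to\alpha_G(r+2)$. □

Our first main theorem follows from Lemmas 1 and 3. Let $\epsilon_G(r)$ be the infimum of those $\epsilon$ for which some $r$-round protocol returns an $\epsilon$-CE in every game on $G$.

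THEOREM 4. *(CE Locality Theorem) For all graphs $G$ of maximum degree $d$ and all $r$,*

$$\epsilon_G(r)\ge\tfrac14\,\alpha_G(r+2)\qquad\text{and}\qquad\epsilon_G(2r)\le2d\,\alpha_G(r).$$

*Moreover, the following are equivalent:*

1. *$G$ has Property A;*
2. *for every $\epsilon>0$, some protocol with finitely many rounds returns an $\epsilon$-CE in every game on $G$;*
3. *for every $\epsilon>0$, some rule of finite radius returns an $\epsilon$-CCE in every pairwise zero-sum game on $G$.*

Thus the leader protocol is nearly optimal on each individual graph. If any rule of radius $r$ attains accuracy $\epsilon$ for the weak task in statement 3, the leader protocol attains an $8d\epsilon$-CE of every game in $2r+4$ rounds, with no public signal.

On a tree, let $\nu_i$ be uniform on the first $r+1$ vertices of the walk from $i$ to a fixed root, repeating the root if necessary. This gives $\alpha_G(r)\le1/(r+1)$. Graphs excluding a fixed minor have $\alpha_G(r)=O(1/r)$, by the random partitions of [Klein et al.(1993)]. So on planar graphs of bounded degree, $O(1/\epsilon)$ rounds suffice for any number of players and actions. Families of expanders do not have Property A.

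## 4. LOCALITY OF CORRELATED EQUILIBRIA: RATES

We now turn to finite graphs and take into account the number $m$ of actions per player.

### 4.1 Two Upper Bounds

The first bound is the analogue for $\alpha_G$ of the classical low-diameter decomposition [Linial and Saks(1993)].

LEMMA 5. *Every $n$-vertex graph has $\alpha_G(r)\le2\ln(2n)/(r+1)$.*

PROOF. Define $q$ by $q^{r+1}=1/(2n)$. Let $f_i(u)=\max\{q^{\mathrm{dist}(i,u)}-1/(2n),0\}$, let $Z_i=\sum_uf_i(u)\ge1/2$, and put $\nu_i=f_i/Z_i$. This is an $r$-system. For adjacent $i$ and $j$ we have $f_i(u)-f_j(u)\le(1-q)(f_i(u)+1/(2n))$. Assuming $Z_i\ge Z_j$,

$$\|\nu_i-\nu_j\|\le\frac1{Z_i}\sum_u\big(f_i(u)-f_j(u)\big)_+\le(1-q)\frac{Z_i+1/2}{Z_i}\le2(1-q)\le\frac{2\ln(2n)}{r+1}.\quad\square$$

The second bound is a local implementation of the clairvoyant multiplicative weights method of [Piliouras et al.(2022)]. We defer its proof to the appendix.

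LEMMA 6. *For all $G$ and $T\ge1$, there is a $2T$-round protocol, with a public signal uniform on $\{1,\dots,T\}$, that returns a $(2d\ln m+1)/T$-CCE in every game on $G$ with at most $m$ actions per player.*

### 4.2 A Lower Bound of Polynomial Size

The games of Lemma 3 have exponentially many actions, because players bet on arbitrary sets of names. We now take the names to be lattice points and allow only translates of a few fixed bets. Let

$$C_1=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad C_2=\begin{pmatrix}1&0\\2&1\end{pmatrix},\qquad\mathcal C=\{C_1,C_1^{-1},C_2,C_2^{-1}\}.$$

For $C\in\mathcal C$ and $y\in\mathbb Z^2$, put $\sigma_C(y)=\mathrm{sign}(|Cy|-|y|)$, where $|\cdot|$ is Euclidean length and $\mathrm{sign}(0)=0$. Note that $\sigma_C(C^{-1}y)=-\sigma_{C^{-1}}(y)$. The following count is familiar from the analysis of Margulis expanders [Hoory et al.(2006)].

LEMMA 7. *The sum $\sum_{C\in\mathcal C}\sigma_C(y)$ equals $2$ if $y\ne0$, and equals $0$ if $y=0$.*

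PROOF. Let $y\neq0$. The terms for $C_1^{\pm1}$ are $\mathrm{sign}(y_2^2\pm y_1y_2)$. They add up to $2$, $1$ or $0$ according as $|y_2|$ is greater than, equal to, or less than $|y_1|$. The terms for $C_2^{\pm1}$ behave in the same way with the coordinates exchanged. The case $y=0$ is immediate. □

LEMMA 8. *For all integers $\rho,L\ge1$, there is a graph of maximum degree $4$ with at most $L\cdot2^{O(\rho)}$ vertices on which no rule of radius $2L\rho$ returns a $1/(64L)$-CCE in every pairwise zero-sum game with $81^{\rho+2}$ actions per player.*

PROOF. *The graph.* There is a $4$-regular graph $H$ with girth greater than $2\rho+2$ and $h=2^{O(\rho)}$ vertices [Erdős and Sachs(1963)]. By Petersen's theorem, its edges split into two spanning $2$-regular subgraphs. Orient their cycles, and label the edges of the first by $C_1$ and those of the second by $C_2$. Every vertex then has one incoming and one outgoing edge with each label.

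Form $G$ by replacing each edge with a path of length $2L$. It has $n<4Lh$ vertices. Call the vertices of $H$ *hubs*. On each path, call the players at even positions *guessers* and those at odd positions *testers*. The hubs are guessers.

*The games.* Every player has action set $Q=\{1,\dots,9^{\rho+2}\}^2$. A game $\Gamma_z$ is specified by a hidden point $z_v\in Q$ for each hub $v$. Consider an edge $e$ from $u$ to $v$ with label $C$, and set

$$b_e=z_v-Cz_u .$$

Let $x_0=a_u,x_1,\dots,x_{L-1}$ be the actions of the first $L$ guessers on its path, and put $x_L=C^{-1}(a_v-b_e)$. If the $\ell$th tester plays $t_\ell$, it receives $\sigma_C(x_{\ell-1}-t_\ell)$ from the preceding guesser and pays $\sigma_C(x_\ell-t_\ell)$ to the following guesser. Set $M_i=1/2+R_i/8\in[0,1]$. The hidden points enter only through the vectors $b_e$, and $b_e$ occurs only in the matrices of $v$ and the last tester of $e$.

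*Equilibrium reveals the hidden points.* Fix a joint action. Let each hub $v$ deviate to $z_v$, and let each interior player on the path from $u$ to $v$ deviate to $z_u$. We add up the receipts of the players under their own unilateral deviations.

The contributions of the guessers cancel. Indeed, the guesser before the $\ell$th tester would pay $\sigma_C(z_u-t_\ell)$, and the guesser after it would receive the same amount. For the last tester this uses $C^{-1}(z_v-b_e)=z_u$. The receipts of the testers on $e$ telescope to

$$\sigma_C(x_0-z_u)-\sigma_C(x_L-z_u)=\sigma_C(a_u-z_u)+\sigma_{C^{-1}}(a_v-z_v).$$

By Lemma 7, the total over all edges is exactly twice the number of hubs with $a_v\ne z_v$. The receipts before deviating sum to zero. Hence in any $1/(64L)$-CCE of $\Gamma_z$,

$$\frac1h\sum_{v}\mathbf{Pr}[a_v\ne z_v]\le\frac1{2h}\cdot\frac{8n}{64L}<\frac14. \tag{3}$$

*A local rule cannot find them.* Fix a rule of radius $2L\rho$ and a hub $v$. Let $g(z)$ be the probability that $a_v=z_v$ in $\Gamma_z$. The edges of $H$ with an endpoint within distance $\rho$ of $v$ form a tree $\mathcal T$, by the girth condition. It has at most $2\cdot3^{\rho+1}$ vertices. The matrices in $B_{2L\rho}(v)$ depend only on the $b_e$ with $e\in\mathcal T$.

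Define a shift $y$ as follows. Put $y_v=(1,0)$. Extend it over $\mathcal T$ so that $y_{u'}=Cy_u$ for every edge from $u$ to $u'$ with label $C$, and put $y_u=0$ outside $\mathcal T$. All entries of $y$ are integers of absolute value at most $3^{\rho+1}$.

Call $z$ *good* if $z_u+y_u\in Q$ for every hub $u$. A uniformly random $z$ fails to be good with probability at most $4\cdot9^{\rho+1}/9^{\rho+2}<1/2$. For good $z$, the games $\Gamma_z$ and $\Gamma_{z+y}$ have the same $b_e$ on $\mathcal T$ but different hidden points at $v$. Therefore $g(z)+g(z+y)\le1$.

The good set and its translate by $y$ have the same probability $\gamma\ge1/2$. It follows that $2\,\mathbf E[g(z)]\le\gamma+2(1-\gamma)\le3/2$. So every hub misses its hidden point with probability at least $1/4$ on average over $z$, and (3) fails for some $z$. □

THEOREM 9. *(Optimal Rates) Fix $d\ge4$. Let $n$ and $m$ be sufficiently large, and let $n^{-1/2}\le\epsilon\le1/64$. In the worst case over games with at most $n$ players, degree at most $d$, and at most $m$ actions per player:*

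1. *the number of rounds needed for an $\epsilon$-CCE with a public signal is $\Theta(\epsilon^{-1}\log\min\{m,n\})$;*
2. *if $m\ge n^{\delta}$ for a fixed $\delta>0$, the number of rounds needed for an $\epsilon$-CE is $\Theta(\epsilon^{-1}\log n)$, with or without a public signal.*

*Both lower bounds apply to the radius of arbitrary rules, on pairwise zero-sum games.*

PROOF. The upper bounds follow from Lemmas 1, 5 and 6. For the lower bounds, use Lemma 8 with $L=\lfloor1/(64\epsilon)\rfloor\le\sqrt n$ and $\rho=\lfloor c\log\min\{m,n\}\rfloor$. For a small absolute constant $c$, the resulting games have at most $n$ players and $m$ actions. □

Lemma 8 also constrains learning. For a horizon $T\ge\rho$, take $L=\lceil T/(2\rho)\rceil$ and apply the lemma to time-averaged play. Under any dynamics in which players hear only from their neighbors, some player in some game has total regret $\Omega(\log m)$. [Tsuchiya(2026)] proves a bound of this order for deterministic learning dynamics in two-player matrix games. On networks it persists even with randomization and unlimited messages.

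## 5. LOCALITY OF CORRELATED EQUILIBRIA: SHARED RANDOMNESS

We now consider two-action games, the setting of [Kakade et al.(2003)]. By Lemma 6, an $\epsilon$-CE can be reached on every graph in $O(d/\epsilon)$ rounds, using a public signal of $O(\log(d/\epsilon))$ bits. Independent fair coins give a $1/2$-CE with no communication. We show that without the signal, short protocols cannot improve on the coins.

DEFINITION 4. *A distribution over joint actions has* range $r$ *if $a_i$ and $a_j$ are independent whenever $\mathrm{dist}(i,j)>r$.*

An $r$-round protocol without a public signal produces distributions of range $2r$.

A regular graph is a *$\lambda$-expander* if its normalized adjacency operator has norm at most $\lambda$ on vectors with sum zero. For each $\lambda>0$ there are polynomial time constructible $\lambda$-expanders of constant degree, with sizes within a constant factor of any large target [Lubotzky et al.(1988)]. On such a graph, short range leaves a typical player with almost no uncertainty about the average action of its neighbors.

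LEMMA 10. *Let $(a_u)$ be $\{0,1\}$-valued random variables on a $\lambda$-expander with $h$ vertices, each correlated with at most $k$ of the variables, itself included. Let $s_u$ be the average of the variables adjacent to $u$, and let $p=\frac1h\sum_u\mathbf E[a_u]$. Then*

$$\frac1h\sum_u\mathbf E\big[(s_u-p)^2\big]\le\frac14\Big(\lambda^2+\frac kh\Big).$$

PROOF. Let $\bar a$ be the average of the $a_u$, which is also the average of the $s_u$. For every outcome,

$$\frac1h\sum_u(s_u-p)^2=\frac1h\sum_u(s_u-\bar a)^2+(\bar a-p)^2 .$$

The first term is at most $\lambda^2/4$ by expansion. The second has expectation $\mathrm{Var}(\bar a)\le k/(4h)$. □

THEOREM 11. *(Necessity of a Public Signal) For every $\epsilon\in(0,1/2)$ there are constants $d$ and $c>0$, and arbitrarily large $d$-regular graphs, on which no protocol with at most $c\log n$ rounds and no public signal returns an $\epsilon$-CE in every two-action game.*

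PROOF. Choose $\eta>0$ with $1/2-6\eta>\epsilon$, and let $G$ be a large $\lambda$-expander with $\lambda^2\le\eta^3$. For small $c$ and $r\le c\log n$, every ball of radius $2r$ has at most $\eta^3n$ vertices. Fix an $r$-round protocol, and define $s_i$ and $p$ from its output as in Lemma 10. In every game, that lemma and Markov's inequality give

$$\frac1n\sum_i\mathbf{Pr}\big[|s_i-p|\ge\eta\big]\le\eta. \tag{4}$$

We use threshold games. Player $i$ has a threshold $\theta_i$, and earns $1$ if $a_i=\mathbf 1[s_i>\theta_i]$ and $0$ otherwise. Start with all thresholds equal to $2$. Visit the players in cyclic order, lowering one threshold by $\eta$ at each step, until all are at most $-1$. At step $t$, let $p^t$ be the value of $p$ and let $\theta^t$ be the least threshold. All thresholds then lie in $[\theta^t,\theta^t+\eta]$, and $\theta^t$ is nonincreasing in $t$.

A step changes one matrix, so it changes $p^t$ by at most $\eta^3$. Hence $p^t-\theta^t$ moves from at most $-1$ to at least $1$ in steps of size at most $2\eta$. Let $t_1$ be the first step at which it is at least $2\eta$. Let $t_0$ be the last earlier step at which it is at most $-2\eta$. At both steps its absolute value is less than $4\eta$. Since $\theta^{t_1}\le\theta^{t_0}$,

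$$p^{t_1}-p^{t_0}<8\eta .$$

At step $t_1$, action $1$ is the paying action whenever $|s_i-p^{t_1}|<\eta$. By (4), the gain from always playing $1$ is at least $1-p^{t_1}-2\eta$ on average over the players. In the same way, the average gain from always playing $0$ at step $t_0$ is at least $p^{t_0}-2\eta$. These two bounds add up to more than $1-12\eta$. So in one of the two games some player gains more than $\epsilon$. □

A planner who knows the whole game could avoid correlation altogether by recommending a Nash equilibrium. Our last result shows that a computationally bounded planner still needs logarithmic range. We use the theorem of [Deligkas et al.(2023)] that for every $\epsilon'<1/2$, finding an $\epsilon'$-Nash equilibrium of a two-action graphical game is PPAD-hard. The degree of their games is bounded in terms of $\epsilon'$.

THEOREM 12. *(Range Threshold) For every $\epsilon\in(0,1/2)$ there are constants $d$ and $c,c'>0$ such that, for two-action games of degree at most $d$:*

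1. *a circuit sampling an $\epsilon$-CE of range $c'\log n$ can be constructed in polynomial time;*
2. *constructing a circuit sampling an $\epsilon$-CE of range $c\log n$ is PPAD-hard under randomized reductions.*

PROOF. The first statement follows from Lemmas 1 and 5 with accuracy $\epsilon/2$. Generating the random variables to finite precision adds arbitrarily little error and does not change the range.

For the second, we use the standard device of replacing each player by a population. Fix $\epsilon'\in(\epsilon,1/2)$. Take a hard game for $\epsilon'$-Nash equilibrium with $n_0$ players and degree at most $d_0$, and put $\delta=(\epsilon'-\epsilon)/(4d_0+1)$. Extend each $M_i$ multilinearly to mixed actions. The extension is $1$-Lipschitz in each coordinate.

Let $H$ be a $\delta$-expander with $h$ vertices, where $n_0\le h=O(n_0)$. The new game has a player $(i,u)$ for each original player $i$ and each vertex $u$ of $H$. Let $s_{j,u}$ be the average of $a_{j,v}$ over the neighbors $v$ of $u$ in $H$. The payoff of $(i,u)$ is $M_i$ evaluated at its own action $a_{i,u}$ and the mixed actions $s_{j,u}$ for $j\in N(i)\setminus\{i\}$. This game has constant degree and $n\le h^2$ players.

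Consider an $\epsilon$-CE of range $c\log n$, and let $p_j=\frac1h\sum_u\mathbf E[a_{j,u}]$. For small $c$ and large $n_0$, each action is correlated with at most $\delta^2h$ actions. Lemma 10 then gives $\frac1h\sum_u\mathbf E|s_{j,u}-p_j|\le\delta$ for every $j$. Averaging the gain of a constant deviation $b$ over population $i$, we obtain

$$M_i(\vec p\,[i:b])-M_i(\vec p\,)\le\epsilon+2d_0\delta .$$

By sampling the circuit we can estimate every $p_j$ to within $\delta$ with high probability. This changes the left side by at most $(2d_0+1)\delta$, so the estimates form an $\epsilon'$-Nash equilibrium. □

## 6. DISCUSSION AND EXTENSIONS

For polymatrix games, the dependence on the degree in Theorem 4 disappears. Suppose $M_i=\sum_jM_{ij}(a_i,a_j)$ with $0\le M_{ij}\le c_{ij}$ and $\sum_jc_{ij}\le1$. In the proof of Lemma 1, a neighbor $j$ with a different leader changes the gain of $i$ by at most $2c_{ij}$. The protocol therefore returns a $4\alpha_G(r)$-CE. The games of Lemma 3 have this form, so both bounds hold with absolute constants.

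Our results leave two questions open. First, Theorem 4 ranges over games with any number of actions, and its lower bound uses exponentially many. For coarse equilibria with a public signal, Lemma 6 shows that the number of actions must grow. Theorem 11 suggests that without the signal, the characterization by Property A might hold with a bounded number of actions. We have not proved this. Second, Theorem 9 gives the dependence on $m$ for coarse equilibria, but gives the rate for correlated equilibria only when $m\ge n^{\Omega(1)}$. For smaller $m$, correlated equilibria may be strictly less local than coarse ones.

## 8. APPENDIX

**Proof of Lemma 6:** We may assume $d\ge1$. A *trajectory* $y$ assigns a mixed action $y_i^t$ to each player $i$ and each $t\in\{1,\dots,T\}$. Let $g_i(y^t)\in[0,1]^{A_i}$ list the expected payoffs of the actions of $i$ when its neighbors play independently according to $y^t$. Put $\eta=1/(2d)$, and define a map on trajectories by

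$$(\Phi y)_i^t=\mathrm{softmax}\Big(\eta\sum_{s\le t}g_i(y^s)\Big),\qquad\mathrm{softmax}(x)_b=\frac{e^{x_b}}{\sum_{b'}e^{x_{b'}}}.$$

We first show that $\Phi$ is a contraction in the norm $\|y\|_*=\max_{i,t}2^{-t}\|y_i^t\|_1$. The derivative of softmax in a direction $x$ has $\ell_1$ norm equal to a mean absolute deviation of the entries of $x$. This is at most $\|x\|_\infty$. Also,

$$\|g_i(y^s)-g_i(\tilde y^s)\|_\infty\le\frac12\sum_{j\in N(i)\setminus\{i\}}\|y_j^s-\tilde y_j^s\|_1\le\frac d2\,2^s\,\|y-\tilde y\|_* .$$

Since $\sum_{s\le t}2^s\le2^{t+1}$, we get $\|\Phi y-\Phi\tilde y\|_*\le\eta d\,\|y-\tilde y\|_*=\frac12\|y-\tilde y\|_*$.

Let $y$ be the result of applying $\Phi$ a total of $2T$ times to the uniform trajectory. Then $y_i$ depends only on the matrices in $B_{2T}(i)$. Any two trajectories are at distance at most $1$, so $\|\Phi y-y\|_*\le4^{-T}$. Hence $\|(\Phi y)_i^t-y_i^t\|_1\le2^{-T}$ for all $i$ and $t$. In the protocol, the public signal selects $t$, and each player independently samples from $y_i^t$.

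Fix $i$, write $g^t=g_i(y^t)$, and put

$$F_t=\frac1\eta\ln\sum_{b\in A_i}\exp\Big(\eta\sum_{s\le t}g^s_b\Big).$$

As a function of the cumulative payoff vector, $F_t$ is convex with gradient $(\Phi y)_i^t$. Thus $F_t-F_{t-1}\le\langle(\Phi y)_i^t,g^t\rangle$. For every action $b$ we have $F_T\ge\sum_tg_b^t$, while $F_0\le(\ln m)/\eta$. The gain of the constant deviation $b$ is therefore

$$\frac1T\sum_t\big(g_b^t-\langle y_i^t,g^t\rangle\big)\le\frac{\ln m}{\eta T}+2^{-T}\le\frac{2d\ln m+1}{T}.\quad\square$$
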